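# Calibration with Unknown Laws: Root-$N$ Estimation of the Hurst Exponent under Heavy Tails and Independent Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based estimators of the Hurst exponent $H$ are biased by outliers, and robust wavelet estimators are biased by heavy-tailed innovations. We show that in parametric linear models both biases can be removed at no cost in rate. Let $H$ range over a compact subset of $(0,1)$. Let the path be fractional Brownian motion (fBm), or have ARFIMA$(0,H-\frac12,0)$ increments with an unknown nondegenerate innovation law whose tails are no heavier than Cauchy. Suppose that it is observed with i.i.d. additive outliers, independent of the path. Then $H$ can be estimated at rate $N^{-1/2}$ whatever the law of the outliers. For each $\varepsilon<\frac12$, the rate is uniform over all outlier laws with contamination probability at most $\varepsilon$. Independent random level shifts are also allowed when $H$ stays away from $\frac12$.

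These results follow from a general theorem on sums of independent linear processes with regular parametric filters. If the spectrum of the Gaussian model regularly identifies the parameter and the variances, then the parameter is root-$N$ estimable with every law unknown. The signal innovations must satisfy the conditions above, and the contaminating components, which have known finite filters, need no moments. The proof builds an estimating equation that is exact for all of these laws at once.

## 1 Introduction

The Hurst exponent $H\in(0,1)$ describes the roughness of a path and the memory of its increments. It is commonly estimated by regressing an ordinate, computed from the wavelet coefficients at each level, on the level index (Abry and Veitch, 1998). Records often depart from Gaussian fBm in two ways, and the usual remedies for the two conflict.

The first departure is contamination by additive outliers (Fox, 1972). Robust estimators of $H$ use quantiles, trimmed means or robust scales (Coeurjolly, 2008; Achard and Coeurjolly, 2010; Kouamo et al., 2013). There is a parallel theory for ARMA and composite models (Denby and Martin, 1979; Martin and Yohai, 1986; Muler et al., 2009; Guerrier et al., 2022). These methods limit the bias at a fixed contamination rate but do not in general remove it. Modeling the contamination as noise does remove it, and the available analyses assume that the noise is Gaussian or has finite moments (Hurvich et al., 2005; Gloter and Hoffmann, 2007; Szymanski, 2022). For independent data, Fourier methods handle shifts of arbitrary size when the shape of the clean law is known (Kotekal and Gao, 2024).

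The second departure is a heavy-tailed innovation law. Without outliers, periodogram methods remain valid even when the variance is infinite (Mikosch et al., 1995; Kokoszka and Taqqu, 1996). Robust ordinates become biased, because the shape of the coefficient distribution changes with the level.

Lakmini and Vidakovic (2026) exhibit this conflict for their LEAF ordinates. With a median pilot, LEAF divides the error of calibrated log-energy by $1.8$ to $2.6$ under sparse large outliers. It increases that error by $40$–$50\%$ under $t_3$ increments at $H=\frac12$, and none of their ordinates recovers $H=0.2$ under jumps. They leave open the construction of a calibration that adapts to the marginal law and so resists both outliers and heavy tails.

We construct such a calibration. Our starting point is an identity for the floored logarithm that underlies LEAF:
$$
\operatorname E\log(1+d^2/C)=2\int_0^\infty\{1-\operatorname E\cos(ud)\}\,e^{-u\sqrt C}\,\frac{du}{u}.
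$$
We replace the expression in braces by minus the log-modulus of a characteristic function, which is additive over independent sources. Each unknown law then enters the ordinates through a sum of dilations of one unknown function. Dilations commute, so a determinant eliminates all the unknown functions.

Several ingredients have precedents. Additivity of the log-characteristic function is the classical tool for linear forms (Kagan et al., 1973). Its Hessian serves as a generalized covariance for finite mixtures and finite filters (Yeredor, 2000; Eidinger and Yeredor, 2005; Goyal et al., 2014). Xu et al. (1995) eliminate an unknown input using commutativity of convolution in time, whereas we use commutativity in scale. Bonhomme (2012) obtains moment conditions by annihilating an operator that acts on an unknown distribution. We know of no earlier root-$N$ result for a long-memory model in which both the innovation law and the outlier law are unknown and may have infinite variance.

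### 1.1 Contributions

Our first contribution is a transfer theorem from Gaussian to unknown laws (Theorem 1). It concerns finite sums of independent linear processes whose filters satisfy a decay and regularity condition. If the Gaussian spectrum regularly identifies the parameter and the variances, then the mean squared error is $O(1/N)$, uniformly over nonparametric classes of laws. These classes include Cauchy and discrete innovations, and contamination of arbitrary amplitude at any rate below one half. When the total spectrum is bounded away from zero, the identification condition is necessary for uniform root-$N$ estimation of the parameter and variances in the Gaussian model itself (Proposition 5).

The second is the construction behind the theorem. We define an ordinate that has the form of a Gaussian spectrum up to an edge effect, whatever the laws (Proposition 2). We then remove the edge effect exactly, with no simulation bank and no estimate of any law (Proposition 3).

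The third is the application to $H$ (Theorem 2). It covers fBm and ARFIMA models with i.i.d. additive outliers and, away from $H=\frac12$, with random level shifts. On clean fBm, the root mean squared error can be kept within an arbitrarily small multiple of $N^{-1/2}$ of that of the exact maximum likelihood estimator.

Section 2 gives the model and the ordinate, and Section 3 derives the structure of the ordinate. Section 4 constructs the estimator, Section 5 specializes it to $H$, and Section 6 discusses limitations. The longer proofs are in the Appendix.

## 2 Setting and the log-characteristic ordinate

We begin with the model, the classes of laws and two assumptions on the filters. We then explain why a levelwise ordinate is insufficient and define its replacement.

### 2.1 Sums of linear processes

We observe $Z_1,\dots,Z_N$, where
$$
Z_t=\sum_{m=1}^M\sum_{j\in\mathbb Z}a_{m,j}(\theta)\,W_{m,t-j}.\tag{1}
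$$
The parameter lies in a bounded set $\Theta\subset\mathbb R^p$, and the real filters $a_m(\theta)$ are known functions of it. The variables $W_{m,s}$ are independent, and $W_{m,s}$ has an unknown law $F_m$.

Components $1,\dots,S$ are *signals*. The remaining components are *contaminations*: their filters are finitely supported and do not depend on $\theta$. For a nonstationary path, $Z$ is a finite difference of the data.

Write
$$
A_m(\omega;\theta)=\sum_ja_{m,j}(\theta)e^{-\mathrm ij\omega},\qquad f_m=|A_m|^2,\qquad \psi_m(u)=-\log\left|\operatorname Ee^{\mathrm iuW_{m,0}}\right|.
$$

**Definition 1 (Classes of laws).** For $K\ge1$, the class $\mathcal F_K$ consists of the tuples $F=(F_1,\dots,F_M)$ such that, for $|u|\le1/K$,
$$
u^2/K\le\psi_m(u)\le K|u|\quad(m\le S),\qquad\qquad\psi_m(u)\le K\quad(m>S).
$$

These classes increase with $K$.

**Lemma 1 (Laws covered).** A law satisfies the signal condition for some $K$ if and only if it is nondegenerate and $\Pr(|W|>x)=O(1/x)$. Every law satisfies the contamination condition for some $K$. All laws with $\Pr(W\ne0)\le\varepsilon<\frac12$ satisfy it when $K\ge-\log(1-2\varepsilon)$.

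*Proof.* Let $\widetilde W$ be the difference of two independent copies of $W$. Then $1-e^{-2\psi(u)}=\operatorname E\{1-\cos(u\widetilde W)\}$. This lies between $\frac13u^2\operatorname E[\widetilde W^2;|u\widetilde W|\le1]$ and $2\operatorname E\min(1,u^2\widetilde W^2)$, and the latter is $O(|u|)$ under the tail bound. This proves sufficiency.

Conversely, $\psi>0$ excludes degeneracy. For $0<u\le 1/K$, the truncation inequality gives $\Pr(|\widetilde W|>2/u)\le u^{-1}\int_{-u}^u(1-e^{-2\psi})\le2Ku$, and symmetrization gives the tail bound.

The last two claims follow from continuity of $\psi$ at zero and from $|\operatorname Ee^{\mathrm iuW}|\ge1-2\varepsilon$. ∎

Let $B$ be the backshift. The second difference $D=2-B-B^{-1}$ has transfer function $\xi(\omega)=4\sin^2(\omega/2)$.

**Assumption 1 (Regular filters).** There are $\beta>p+2$ and $C_0$ such that the following hold for all $\theta,h\in\Theta$.

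(i) For all $m$ and $j$,
$$
|a_{m,j}(\theta)|\le C_0(1+|j|)^{-\beta},\qquad|a_{m,j}(\theta)-a_{m,j}(h)|\le C_0|\theta-h|(1+|j|)^{-\beta}.
$$

(ii) There is a real polynomial $\phi_h$ of degree at most $C_0$, with $1/C_0\le|\phi_h|\le C_0$ on the unit circle, such that each sequence $g=\phi_h(B)a_m(h)$ satisfies
$$
\sum_{i:\,i/j\ge1}|(Dg)_i|\le C_0|g_j|/|j|,\qquad|j|\ge C_0 .
$$

Part (ii) holds for finite filters and for smooth power-law tails. The polynomial $\phi_h$ removes autoregressive factors. Signal innovations have a finite moment of order $\frac12$, so by (i) the series (1) converges absolutely almost surely.

**Assumption 2 (Gaussian identification).** For every $R>1$ there is $\kappa_R>0$ such that, for all $\theta,h\in\Theta$ and $c,c'\in[1/R,R]^M$,
$$
\sup_\omega\Big|\sum_mc_mf_m(\omega;\theta)-\sum_mc_m'f_m(\omega;h)\Big|\ge\kappa_R\,(|\theta-h|+|c-c'|).
$$

Up to normalization, $\sum_mc_mf_m$ is the spectrum of (1) when $F_m=N(0,c_m)$. Assumption 2 is thus a condition on the Gaussian model alone.

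**Remark 1 (Levelwise ordinates).** The level-$j$ Haar coefficient of a random walk is $\sum_s\alpha_{j,s}W_s$, with triangular weights on $2^j-1$ steps. For Gaussian steps, a scale-equivariant ordinate has population value $2\log_2\|\alpha_j\|_2$ plus a constant. For Cauchy steps its value, if finite, is $2\log_2\|\alpha_j\|_1$ plus a constant. The difference is $j+O(1)$, which corresponds to an error of about $\frac12$ in $H$. If the ordinate is continuous under truncation, as median-pilot LEAF is, bounded steps can produce nearly the same error on any fixed set of levels.

### 2.2 The ordinate

Fix a candidate value $h\in\Theta$, a window length $n$, and frequencies $\omega_l=\pi l/L$ for $l=1,\dots,L$. Neither $n$ nor $L$ will grow with $N$. With $Z'=\phi_h(B)Z$, define $V_t\in\mathbb C^{L+1}$ by
$$
V_{t,0}=Z'_{t+1}+\mathrm iZ'_{t+n},\qquad V_{t,l}=L^{-1/2}\sum_{i=1}^ne^{-\mathrm ii\omega_l}(DZ')_{t+i}.
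$$
We identify $\mathbb C^{L+1}$ with $\mathbb R^{2L+2}$ and use the real inner product.

Fix an even $C^\infty$ probability density $w$ supported in $\frac12\le|x|\le1$. For $\tau\in(0,1)$, put $k(x)=w(x)-\tau^{-1}w(x/\tau)$. Since $k$ is even and integrates to zero, $k=v''$ for an even smooth function $v$ supported in $[-1,1]$. This function is constant near zero, so $v(x)=v_*(x^2)$ with $v_*$ smooth. Set
$$
U(\zeta)=(-\pi)^{-L-1}\int_{\mathbb R}v_*^{(L+1)}(|\zeta|^2+y^2)\,dy,\qquad\zeta\in\mathbb R^{2L+2}.
$$
The function $U$ is smooth, radial and supported in the unit ball. Integrating out coordinates two at a time shows that its one-dimensional marginal is $v$. Let $k_l$ be the Laplacian of $U$ in the two real coordinates of $\zeta_l$.

**Definition 2 (Log-characteristic ordinate).** Let $\Phi(\zeta)=\operatorname Ee^{\mathrm i\langle\zeta,V_0\rangle}$. The ordinate vector $\mathbf Y(u)\in\mathbb R^L$ has entries
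$$
Y_l(u)=-\frac1n\int\log|\Phi(u\zeta)|\,k_l(\zeta)\,d\zeta,\qquad l=1,\dots,L.
$$

We write $\mathbf Y(u;\theta)$ to display the true parameter. The dependence on $h$ and $F$ is suppressed.

## 3 Properties of the ordinate

This section expresses the ordinate as a sum over the innovations and shows that it has the form of a Gaussian spectrum up to an error $O(1/n)$.

Assumptions 1 and 2 are in force and $F\in\mathcal F_K$. Constants $C$ may depend on the model, on $K$ and on $w$. They never depend on $\theta$, $h$, $F$ or $N$, and they do not depend on $n$ until $n$ is fixed in Section 4.2.

### 3.1 Exact decomposition

For $b\in\mathbb C^{L+1}$ let $\mathbf p(b)=(|b_l|^2/|b|^2)_{l=1}^L$, with $\mathbf p(0)=0$. For $0\le r<1/K$ put
$$
\lambda_m(r)=\int\psi_m(rx)k(x)\,dx .
$$
This is a difference of two numbers in $[0,K]$, so $|\lambda_m|\le K$.

**Lemma 2 (Projection identity).** If $|b|<1/K$, then
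$$
\int\psi_m(\langle b,\zeta\rangle)k_l(\zeta)\,d\zeta=\mathbf p_l(b)\,\lambda_m(|b|).
$$

*Proof.* The case $b=0$ is trivial. Otherwise consider the matrix $\int\psi_m(\langle b,\zeta\rangle)\nabla^2U(\zeta)\,d\zeta$ in an orthonormal basis whose first vector is $b/|b|$. An entry that involves a derivative in another direction vanishes on integration in that direction. The first diagonal entry is $\int\psi_m(|b|x)v''(x)\,dx$. The matrix is therefore $\lambda_m(|b|)\,bb^\top/|b|^2$. Now add the two diagonal entries that belong to $\zeta_l$. ∎

Let $g_m(\theta)=\phi_h(B)a_m(\theta)$. Then $V_0=\sum_{m,s}b_{m,s}(\theta)W_{m,s}$, where
$$
b_{m,s,0}=g_{m,1-s}+\mathrm ig_{m,n-s},\qquad b_{m,s,l}=L^{-1/2}\sum_{i=1}^ne^{-\mathrm ii\omega_l}(Dg_m)_{i-s}.
$$
For $1\le s\le n$, define $b^\circ_{m,s}$ by setting coordinate $0$ to zero and extending the sums to all $i\in\mathbb Z$. For other $s$, put $b^\circ_{m,s}=0$. Let $e_{m,s}=b_{m,s}-b^\circ_{m,s}$.

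Let $\mathbf f_m(\theta)\in\mathbb R^L$ have entries
$$
L^{-1}\xi(\omega_l)^2\,|\phi_h(e^{-\mathrm i\omega_l})|^2f_m(\omega_l;\theta),
$$
and let $\rho_m(\theta)^2$ be their sum. Write $\mathbf f(\theta)$ for the $L\times M$ matrix with columns $\mathbf f_m(\theta)$. For $1\le s\le n$,
$$
|b^\circ_{m,s}(\theta)|=\rho_m(\theta),\qquad\mathbf p(b^\circ_{m,s}(\theta))=\mathbf f_m(\theta)/\rho_m(\theta)^2.\tag{2}
$$
Neither expression depends on $s$, which is the reason for using Fourier windows.

**Lemma 3 (Interior and edge terms).** Put $\eta_s=\{1+\min(|s-1|,|s-n|)\}^{-2}$. There are $L_0$, $C$ and $C_1\ge\rho_0>0$ such that, for all $L\ge L_0$ and all $n$:

(a) $|e_{m,s}(\theta)|\le C\eta_s$, $\;|e_{m,s}(\theta)-e_{m,s}(h)|\le C\eta_s|\theta-h|$, and $|b^\circ_{m,s}(\theta)-b^\circ_{m,s}(h)|\le C|\theta-h|$. For $m>S$, at most $C$ of the $e_{m,s}$ are nonzero.

(b) $\sup|b^\circ_{m,s}|+\sup|e_{m,s}|\le C_1$, and $\rho_m(\theta)\ge\rho_0$.

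(c) $\sum_{s\notin[1,n]}|\mathbf p(b_{m,s}(h))|\le C$.

Part (c) is the purpose of the coordinate $V_{t,0}$. That coordinate dominates the response to a remote innovation, so the infinitely many remote terms have finite total weight. This is what allows outliers without moments to be combined with an infinite filter.

**Proposition 1 (Exact decomposition).** Let $u_1=1/(2KC_1)$. Then $|\Phi(\zeta)|\ge e^{-Cn}$ for $|\zeta|\le u_1$, and
$$
\mathbf Y(u;\theta)=\frac1n\sum_{m=1}^M\sum_{s\in\mathbb Z}\mathbf p(b_{m,s}(\theta))\,\lambda_m(u|b_{m,s}(\theta)|),\qquad0<u\le u_1.\tag{3}
$$

*Proof.* By independence, $-\log|\Phi(\zeta)|=\sum_{m,s}\psi_m(\langle\zeta,b_{m,s}\rangle)$. A signal term is at most $Ku_1|b_{m,s}|$, and $\sum_s|b_{m,s}|\le Cn$. A contamination contributes at most $n+C$ terms, each at most $K$. The series thus converges uniformly and is at most $Cn$. Integrate it termwise and apply Lemma 2. ∎

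### 3.2 The Gaussian form

Replacing $b$ by $b^\circ$ in (3) and using (2) gives
$$
\mathbf Y^\circ(u;\theta)=\sum_m\frac{\lambda_m(u\rho_m(\theta))}{\rho_m(\theta)^2}\,\mathbf f_m(\theta).\tag{4}
$$
In (4), each unknown law acts only through a scalar that plays the role of a variance. We now fix
$$
R_1=\frac{C_1}{\rho_0},\qquad u_*=\frac{u_1}{R_1^M},\qquad\tau=\frac{u_*\rho_0}{8K^2},\qquad c_-=\frac{u_*^2}{8K},\qquad c_+=\frac K{\rho_0^2}.
$$
None of these numbers depends on $L$ or $n$. Let $\mathcal C=[c_-,c_+]^S\times[-c_+,c_+]^{M-S}$, and let $\mathcal C^+$ be its closed neighborhood of radius $c_-/2$.

**Proposition 2 (Gaussian form).** The coefficients of (4) at $u=u_*$ form a vector $c\in\mathcal C$, and there is a constant $C_2$ with
$$
|\mathbf Y(u_*;\theta)-\mathbf f(\theta)c|\le C_2/n.\tag{5}
$$
Moreover, one can fix $L\ge L_0$ and $\kappa>0$ so that, for all $\theta,h\in\Theta$,
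$$
|\mathbf f(\theta)c'-\mathbf f(h)c''|\ge\kappa\,(|\theta-h|+|c'-c''|),\qquad c',c''\in\mathcal C^+.\tag{6}
$$

We keep this value of $L$ from now on.

Proposition 2 does not by itself give the parametric rate. A growing window would reduce the error in (5), but the characteristic function to be estimated can be exponentially small in $n$. The edge effect must therefore be removed at a fixed $n$.

## 4 Calibrated estimation with unknown laws

The edge effect depends on the entire functions $\lambda_1,\dots,\lambda_M$. We first eliminate these functions, then derive the rate of the resulting estimator, and finally consider necessity and efficiency.

### 4.1 The calibrated estimating equation

A finite signed measure $\mu$ on $(0,\infty)$ acts on bounded measurable functions by $(\mu g)(u)=\int g(ur)\,\mu(dr)$. Composition of these operators is multiplicative convolution of the measures. They therefore form a commutative ring with unit $\delta_1$, over which determinants and adjugates have their usual properties.

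Let $\mathcal N$ be the $L\times M$ matrix of measures whose $m$th column is
$$
\frac1n\sum_{s:\,b_{m,s}(h)\ne0}\mathbf p(b_{m,s}(h))\,\delta_{|b_{m,s}(h)|/\rho_m(h)} .
$$
By Lemma 3, its entries are supported in $(0,R_1]$ and have total variation at most $C$.

Let $\mathbf P$ be the real matrix with columns $\mathbf f_m(h)/\rho_m(h)^2$. By (6) with $\theta=h$, its left inverse $\mathbf P^+=(\mathbf P^\top\mathbf P)^{-1}\mathbf P^\top$ exists and is uniformly bounded.

**Definition 3 (Calibrated estimating function).** Let
$$
\mathcal Q=\det(\mathbf P^+\mathcal N)\,I_L-\mathcal N\operatorname{adj}(\mathbf P^+\mathcal N)\,\mathbf P^+,\qquad G(h)=(\mathcal Q\mathbf Y)(u_*).
$$

The matrix $\mathcal Q$ depends on $h$ but not on $F$. Its entries are homogeneous polynomials of degree $M$ in the entries of $\mathcal N$, with bounded coefficients. They have total variation at most $C$ and are supported in $(0,R_1^M]$. Hence $G(h)$ uses $\mathbf Y(u)$ only for $u\le u_1$.

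**Proposition 3 (Exact calibration).** For every $n$ and every $F\in\mathcal F_K$, $G(h)=0$ when $\theta=h$.

*Proof.* Put $\widetilde\lambda_m(u)=\lambda_m(\rho_m(h)u)$ where this is defined, and $\widetilde\lambda_m(u)=0$ elsewhere. By (3), $\mathbf Y(\cdot\,;h)=\mathcal N\widetilde\lambda$ on $(0,u_1]$. The adjugate identity gives
$$
\mathcal Q\mathcal N=\det(\mathbf P^+\mathcal N)\,\mathcal N-\mathcal N\operatorname{adj}(\mathbf P^+\mathcal N)\,(\mathbf P^+\mathcal N)=0.
$$
The measures are finite and $\widetilde\lambda$ is bounded, so Fubini's theorem gives $G(h)=0$. ∎

### 4.2 Identification and rate of convergence

The function $G$ separates $\theta$ from nearby candidates, and the approximation (5) separates it from distant ones. We combine the two in the criterion
$$
T(h)=|G(h)|+\Big\{\min_{c'\in\mathcal C}|\mathbf Y(u_*)-\mathbf f(h)c'|-C_2/n\Big\}_+ .
$$

**Proposition 4 (Uniform identification).** There is a window length $n$ such that, for all $\theta,h\in\Theta$ and $F\in\mathcal F_K$,
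$$
\tfrac12\kappa\,|\theta-h|\le T(h)\le C\,|\theta-h|.
$$

Fix this $n$, and let $\Phi_0>0$ be the lower bound on $|\Phi|$ from Proposition 1. For every $h$, the data determine $V_t$ on a common interval $I$ of at least $N-n-C$ times. Let
$$
\widehat\Phi(\zeta)=|I|^{-1}\sum_{t\in I}e^{\mathrm i\langle\zeta,V_t\rangle}.
$$
Define $\widehat{\mathbf Y}$ and $\widehat T$ by substituting $\max(|\widehat\Phi|,\Phi_0)$ for $|\Phi|$.

The *calibrated estimator* $\widehat\theta_K$ minimizes $\widehat T$ over a maximal $N^{-1/2}$-separated subset $\Theta_N$ of $\Theta$. For the finitely many $N$ with $|I|<N/2$, it is any fixed point of $\Theta$.

**Theorem 1 (Root-$N$ estimation with unknown laws).** Let Assumptions 1 and 2 hold, and fix $q\in(p+2,\beta)$.

(a) For each $K$ there is $C_K$ such that, for all $N\ge1$ and $y>0$,
$$
\sup_{\theta\in\Theta}\ \sup_{F\in\mathcal F_K}\Pr\big(|\widehat\theta_K-\theta|>yN^{-1/2}\big)\le C_K\,y^{p-q}.
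$$
In particular, $N\operatorname E|\widehat\theta_K-\theta|^2$ is bounded uniformly in $N$, $\theta$ and $F\in\mathcal F_K$.

(b) Suppose that at most $N_0$ observations are also replaced, in any manner. Then the same probability bound holds with $yN^{-1/2}$ replaced by $yN^{-1/2}+C_KN_0/N$.

(c) There is one estimator $\widehat\theta$, not depending on $K$, such that $\widehat\theta-\theta=O_p(N^{-1/2})$ uniformly on $\Theta\times\mathcal F_K$ for every $K$.

Part (a) also gives confidence balls of radius $O(N^{-1/2})$ that are valid at every sample size over the whole class.

### 4.3 Necessity and efficiency

**Proposition 5 (Necessity in the Gaussian model).** Suppose that $\sum_mf_m(\omega;\theta)$ is bounded away from zero. Consider the Gaussian model $F_m=N(0,c_m)$. If, for every $R$, some estimator of $(\theta,c)$ has error $O_p(N^{-1/2})$ uniformly on $\Theta\times[1/R,R]^M$, then Assumption 2 holds.

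For regular filters with such a spectrum, root-$N$ estimability of the Gaussian model therefore implies root-$N$ estimability of $\theta$ on every class $\mathcal F_K$.

The next statement uses a familiar compromise between a robust and an efficient estimator; see Bickel (1984).

**Proposition 6 (Matching a given estimator).** Under the assumptions of Theorem 1, fix $K$ and $\alpha>0$, and let $\check\theta$ be any estimator. There is an estimator $\widetilde\theta$ such that, for all $N$, $\theta\in\Theta$ and $F\in\mathcal F_K$,
$$
\|\widetilde\theta-\theta\|_{L^2}\le\min\big\{C_{K,\alpha}N^{-1/2},\ \|\check\theta-\theta\|_{L^2}+\alpha N^{-1/2}\big\}.
$$

*Proof.* Let $\widetilde\theta$ be the projection of $\check\theta$ onto the ball of radius $yN^{-1/2}$ about $\widehat\theta_K$. The first bound follows from Theorem 1(a). Since projection is a contraction,
$$
|\widetilde\theta-\theta|\le|\check\theta-\theta|+\big(|\widehat\theta_K-\theta|-yN^{-1/2}\big)_+ .
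$$
The last term has second moment at most $Cy^{2+p-q}/N$. Take $y$ large. ∎

## 5 The Hurst exponent under contamination and non-Gaussianity

We now apply the general theorem to fractional paths. The setting combines the outlier, jump and heavy-tailed ARFIMA scenarios that Lakmini and Vidakovic (2026) simulate separately.

### 5.1 Models

We observe $X_t+O_t+J_t$ for $t=1,\dots,N$. The outliers $O_t$ are i.i.d., the jump process $J$ is a random walk, and $X$, $O$ and $J$ are independent. Choose an integer $\nu$ with $2\nu\ge p+4$ and put $Z=D^\nu(X+O+J)$. Outliers and jumps enter $Z$ through finite filters. The signal $D^\nu X$ is a linear process of one of two types.

*Model F.* Here $\theta=H\in(0,1)$, and
$$
A_1(\omega)=\xi(\omega)^\nu\Big(\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-2H-1}\Big)^{1/2}.
$$
Gaussian innovations of variance $\sigma^2\Gamma(2H+1)\sin(\pi H)$ give exactly the law of $D^\nu X$ for sampled fBm with increment variance $\sigma^2$.

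*Model A.* The increments of $X$ are ARFIMA$(p_\phi,H-\frac12,p_\chi)$, in the sense that
$$
A_1(\omega)=\xi(\omega)^\nu(1-z)^{-H-1/2}\,\chi(z)/\phi(z),\qquad z=e^{-\mathrm i\omega}.
$$
The polynomials $\phi$ and $\chi$ are coprime and have exact known degrees $p_\phi$ and $p_\chi$. They equal $1$ at zero and have no zeros in the closed unit disc. The parameter $\theta$ consists of $H\in(0,1)$ and their free coefficients.

In both models, $H$ is the exponent of the filter. It is the usual Hurst exponent when the innovations have finite variance.

### 5.2 Results

**Theorem 2 (Hurst exponent).** Let $\Theta$ be a compact parameter set in Model F or Model A. Suppose that one of the following holds:

(I) there are no jumps and, in Model A, $p_\chi\le p_\phi$;

(II) $H\ne\frac12$ throughout $\Theta$.

Then Assumptions 1 and 2 hold, with the following consequences.

(a) For every $K$ and $\varepsilon<\frac12$, some estimator satisfies $\operatorname E(\widehat H-H)^2\le C/N$. The bound is uniform over $\Theta$, over innovation laws that satisfy the signal condition with constant $K$, and over all outlier and jump laws with
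$$
\Pr(O_t\ne0)\le\varepsilon,\qquad\Pr(J_t\ne J_{t-1})\le\varepsilon .
$$

(b) A single estimator satisfies $\widehat H-H=O_p(N^{-1/2})$ for every nondegenerate innovation law with $\Pr(|W|>x)=O(1/x)$ and for all fixed laws of the outliers and jumps.

(c) In Model F, fix $\alpha>0$. The estimator in (a) can be chosen, with $C$ depending on $\alpha$, so that on clean fBm in the class its root mean squared error exceeds that of the exact Gaussian maximum likelihood estimator by at most $\alpha N^{-1/2}$.

When $H$ ranges over an interval, the rate cannot be improved, because the clean Gaussian models are locally asymptotically normal at rate $N^{-1/2}$ (Cohen et al., 2013). The value $H=\frac12$ is excluded under jumps because Brownian motion and the jump walk have the same spectral shape, so Assumption 2 fails there.

## 6 Discussion

Remark 1 shows that robust levelwise ordinates are sensitive to the shape of the innovation law. Theorem 2 shows that this sensitivity is avoidable. In a parametric linear model, unknown heavy tails and independent contamination can be handled together at the Gaussian rate. The ordinate reduces each law to a scalar up to edge effects, and the determinant removes those effects exactly.

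The result has limits. The filter family must be correctly specified. Each contaminating component must be driven by an i.i.d. sequence independent of the signal, and other corruptions are covered only through the additional error in Theorem 1(b). The constants in the proof grow exponentially with the window length, and we make no claim about numerical performance at moderate $N$.

Three questions remain open. The first is whether Theorem 1 extends to signal innovations with tails heavier than Cauchy, for which our Lipschitz bounds fail. The second is the best asymptotic variance at a contaminated law; we do not derive a limit distribution. The third is the optimal rate when the short-memory part of the filter is also nonparametric.

## Appendix: Proofs

**Proof of Lemma 3.** The coefficients of $\phi_h$ are bounded by $C_0$. Hence $g_m(\theta)$ and $Dg_m(\theta)$ satisfy Assumption 1(i) with a larger constant.

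Every coordinate of $e_{m,s}$ involves only entries of these sequences whose index satisfies $|j|\ge\min(|s-1|,|s-n|)$. Since $\beta>3$, the corresponding tail sums are at most $C\eta_s$. The factor $L^{-1/2}$ makes the Euclidean bounds independent of $L$. This proves (a) and the upper bound in (b).

Assumption 2 with $\theta=h$ gives $\sup_\omega f_m\ge\kappa_2$. The functions $f_m$ are even and uniformly Lipschitz in $\omega$. Thus $f_m\ge\kappa_2/2$ on a subinterval of $[0,\pi]$ of fixed length, and $\xi$ is bounded below on the upper half of that subinterval. For $L\ge L_0$, this half contains a fixed proportion of the $\omega_l$. Hence $\rho_m\ge\rho_0$.

For (c), let $s\le0$ and $j=1-s\ge C_0$. At $\theta=h$, Assumption 1(ii) gives
$$
\Big(\sum_{l\ge1}|b_{m,s,l}|^2\Big)^{1/2}\le\sum_{i\ge j}|(Dg_m)_i|\le\frac{C_0|g_{m,j}|}j\le\frac{C_0|b_{m,s}|}j .
$$
Therefore $|\mathbf p(b_{m,s}(h))|\le C_0^2/j^2$. The case $s>n$ is the same with $j=n-s$. The boundedly many remaining terms are each at most one. ∎

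**Proof of Proposition 2.**

*Step 1: smoothness of the signal terms.* Let $m\le S$ and put $\overline\psi(r)=\int\psi_m(x)r^{-1}w(x/r)\,dx$. Then $\lambda_m(r)=\overline\psi(r)-\overline\psi(\tau r)$. Differentiating the kernel gives $|r^j\overline\psi^{(j)}(r)|\le C\sup_{|x|\le r}\psi_m(x)$. Hence $|r^j\lambda_m^{(j)}(r)|\le Cr$ for $j=0,1,2$.

Write $\Xi_u(b)=\mathbf p(b)\lambda_m(u|b|)$. The map $\mathbf p$ is smooth away from zero and homogeneous of degree zero. For $0<u\le u_1$ and $0<|b|\le C_1$, the product rule therefore gives
$$
|\nabla\Xi_u(b)|\le C,\qquad|\nabla^2\Xi_u(b)|\le C/|b|,\qquad|\nabla\partial_u\Xi_u(b)|\le C.\tag{7}
$$
Both $\Xi_u$ and $\partial_u\Xi_u$ are continuous at $b=0$. They are thus uniformly Lipschitz on the ball $|b|\le C_1$.

*Step 2: the approximation.* By (7), replacing $b_{m,s}$ by $b^\circ_{m,s}$ changes a signal term of (3) by at most $C\eta_s$, and $\sum_s\eta_s\le C$. For a contamination, at most $C$ terms change, each by at most $2K$. This proves (5).

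All coefficients of (4) are bounded in absolute value by $c_+$. For a signal and $u_*\rho_0\le r<1/K$, the choice of $\tau$ gives
$$
\lambda_m(r)\ge\frac{r^2}{4K}-K\tau r\ge\frac{r^2}{8K}.
$$
Thus $c\in\mathcal C$.

*Step 3: finitely many frequencies.* The inequality in Assumption 2 is unchanged when the same constant is added to the contamination coordinates of both coefficient vectors. It therefore holds for $c',c''\in\mathcal C^+$, with a constant that does not depend on $L$.

The function inside the supremum is even. By Assumption 1(i), its derivative in $\omega$ is at most $C(|\theta-h|+|c'-c''|)$ in absolute value. Every point of $[0,\pi]$ is within $\pi/L$ of some $\omega_l$. For a fixed large $L$, the maximum over the $\omega_l$ therefore satisfies the inequality with half the constant. For this $L$ the weights in the definition of $\mathbf f_m$ are bounded below, and (6) follows. ∎

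**Proof of Proposition 4.** Write $\Delta=|\theta-h|$, and let $c$ be as in Proposition 2. Keeping the candidate $h$ and the laws $F$ fixed, put
$$
\mathbf R(u)=\mathbf Y(u;\theta)-\mathbf Y(u;h),\qquad\mathbf R^\circ(u)=\mathbf Y^\circ(u;\theta)-\mathbf Y^\circ(u;h).
$$
The contamination terms cancel in both differences. By Proposition 3, $G(h)=(\mathcal Q\mathbf R)(u_*)$.

*Step 1: the upper bound.* Lemma 3(a) and (7) give
$$
|\mathbf R(u)|+|\mathbf R^\circ(u)|+|\partial_u\mathbf R^\circ(u)|\le C\Delta,\qquad0<u\le u_1.\tag{8}
$$
Thus $|G(h)|\le C\Delta$. By (5), $|\mathbf Y(u_*)-\mathbf f(h)c|\le C_2/n+C\Delta$. The second term of $T$ is therefore also at most $C\Delta$.

*Step 2: $\mathcal Q$ is close to a projection.* Let $\|\mu\|_*$ be the supremum of $|\int g\,d\mu|$ over functions $g$ with $|g|\le1$ and Lipschitz constant at most one. For $1\le s\le n$, at the parameter $h$,
$$
|\mathbf p(b_{m,s})-\mathbf p(b^\circ_{m,s})|+\big||b_{m,s}|/\rho_m-1\big|\le C|e_{m,s}|/\rho_0\le C\eta_s .
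$$
Together with (2) and Lemma 3(c), this shows that $\|\mathcal N-\mathbf P\delta_1\|_*\le C/n$ entrywise.

If $\mu$ is supported in $(0,R]$ with $R\ge1$, then $\|\mu\mu'\|_*\le R\|\mu\|_{\mathrm{TV}}\|\mu'\|_*$. We may therefore replace $\mathcal N$ by $\mathbf P\delta_1$ in the polynomial $\mathcal Q$, one factor at a time. Since $\mathbf P^+\mathbf P=I_M$, we obtain
$$
\|\mathcal Q-\Pi\delta_1\|_*\le C/n,\qquad\Pi=I_L-\mathbf P\mathbf P^+.\tag{9}
$$
The matrix $\Pi$ is the orthogonal projection onto the orthogonal complement of the columns of $\mathbf f(h)$.

*Step 3: the edge error is proportional to $\Delta$.* Let $c'$ be the vector of least squares coefficients of $\mathbf f(\theta)c$ on $\mathbf f(h)$. The smallest singular value of $\mathbf f(h)$ is at least $\kappa$, so $|c'-c|\le C\Delta$. Choose $\Delta_0>0$, independent of $n$, such that $\Delta\le\Delta_0$ implies
$$
c'\in\mathcal C^+\qquad\text{and}\qquad|b^\circ_{m,s}(\theta)-b^\circ_{m,s}(h)|\le\rho_0/2 .
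$$
We claim that, for $\Delta\le\Delta_0$,
$$
\sup_{0<u\le u_1}|\mathbf R(u)-\mathbf R^\circ(u)|\le C\Delta/n.\tag{10}
$$

Fix a signal $m$ and an index $s$, and omit these subscripts. Their contribution to $n(\mathbf R-\mathbf R^\circ)$ is
$$
\Xi_u(b^\circ(\theta)+e(\theta))-\Xi_u(b^\circ(h)+e(h))-\Xi_u(b^\circ(\theta))+\Xi_u(b^\circ(h)).
$$
Replacing $e(\theta)$ by $e=e(h)$ changes this by at most $C\eta_s\Delta$. If $s\notin[1,n]$, what remains is zero.

Otherwise, what remains is the increment of $b\mapsto\Xi_u(b+e)-\Xi_u(b)$ along the segment from $b^\circ(h)$ to $b^\circ(\theta)$. On this segment $|b|\ge\rho_0/2$, and the map has Lipschitz constant at most $C|e|$. This follows from the Hessian bound in (7) when $|e|\le\rho_0/4$, and from the Lipschitz bound on $\Xi_u$ when $|e|>\rho_0/4$. Every contribution is thus at most $C\eta_s\Delta$, and summation proves (10).

*Step 4: the lower bound.* Let $\Delta\le\Delta_0$. We use (10) first, and then (8) with (9), to obtain
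$$
G(h)=(\mathcal Q\mathbf R^\circ)(u_*)+O(\Delta/n)=\Pi\mathbf R^\circ(u_*)+O(\Delta/n).
$$
By (4), $\Pi\mathbf Y^\circ(u_*;h)=0$. Hence $\Pi\mathbf R^\circ(u_*)=\mathbf f(\theta)c-\mathbf f(h)c'$, whose norm is at least $\kappa\Delta$ by (6). Thus $T(h)\ge(\kappa-C/n)\Delta$.

If $\Delta>\Delta_0$, then (5) and (6) show that the second term of $T$ is at least $\kappa\Delta-2C_2/n$. For one fixed large $n$, both lower bounds are at least $\kappa\Delta/2$. ∎

**Proof of Theorem 1.** The window length is now fixed, and constants may depend on it and on $q$.

*Step 1: the empirical characteristic function.* We use the coupling argument of Wu (2005). Fix $h$ and $|\zeta|\le u_1$, and let $E_t=e^{\mathrm i\langle\zeta,V_t\rangle}$. Let $\mathcal G_s$ be generated by all innovations up to time $s$, and put $\mathcal P_s=\operatorname E(\cdot\mid\mathcal G_s)-\operatorname E(\cdot\mid\mathcal G_{s-1})$. Then $E_t-\Phi(\zeta)=\sum_{s\in\mathbb Z}\mathcal P_{t+s}E_t$ in $L^q$.

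For independent $W,W'$ with law $F_m$,
$$
\operatorname E|e^{\mathrm ixW}-e^{\mathrm ixW'}|^q\le2^{q-1}\big(1-e^{-2\psi_m(x)}\big)\le2^q\psi_m(x).
$$
Resampling the innovations at time $s$ and applying Jensen's inequality therefore gives
$$
\|\mathcal P_sE_0\|_q\le2\sum_m\psi_m(\langle\zeta,b_{m,s}\rangle)^{1/q}.
$$
The sum of these bounds over $s$ is at most $C$. Indeed, the signal terms are at most $C(1+|s|)^{-\beta/q}$ with $\beta>q$. There are boundedly many nonzero contamination terms, and each is bounded.

For fixed $s$, the variables $\mathcal P_{t+s}E_t$ are martingale differences in $t$. Burkholder's inequality and summation over $s$ yield $\|\widehat\Phi(\zeta)-\Phi(\zeta)\|_q\le CN^{-1/2}$.

*Step 2: the empirical criterion.* The function $x\mapsto\log\max(x,\Phi_0)$ is Lipschitz, the kernels $k_l$ are integrable, and $\mathcal Q$ has bounded total variation. By Minkowski's integral inequality, $d(h)=|\widehat T(h)-T(h)|$ satisfies
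$$
\sup_{h\in\Theta}\|d(h)\|_q\le CN^{-1/2}.\tag{11}
$$
Replacing $N_0$ observations alters at most $CN_0$ of the vectors $V_t$. It therefore changes $\widehat T(h)$ by at most $CN_0/N$, simultaneously for all $h$.

*Step 3: proof of (a) and (b).* Choose $h_0\in\Theta_N$ with $|h_0-\theta|\le N^{-1/2}$. Suppose that $|\widehat\theta_K-\theta|>yN^{-1/2}+C'N_0/N$, where $y$ and $C'$ exceed a sufficiently large constant. The minimizing property and Proposition 4 imply
$$
d(\widehat\theta_K)+d(h_0)\ge\tfrac14\kappa\,|\widehat\theta_K-\theta|,
$$
where $d$ refers to the data before replacement. There are then two possibilities. Either $d(h_0)\ge\kappa yN^{-1/2}/8$, or some $h\in\Theta_N$ with $|h-\theta|>yN^{-1/2}$ has $d(h)\ge\kappa|h-\theta|/8$.

At most $C(2^jy)^p$ grid points satisfy $2^jy<N^{1/2}|h-\theta|\le2^{j+1}y$. By (11) and Markov's inequality, the total probability is at most
$$
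Cy^{-q}+C\sum_{j\ge0}(2^jy)^{p-q}\le Cy^{p-q}.
$$
Bounded values of $y$ or $N$ are covered by enlarging $C_K$. Since $q-p>2$, integrating the tail gives the bound on the mean squared error.

*Step 4: proof of (c).* We use the selection rule of Lepskii (1991). For integers $K\ge1$, choose increasing numbers $y_K\ge K^{1/2}\operatorname{diam}\Theta$ with $C_Ky_K^{p-q}\le2^{-K}$. Let $\widehat K$ be the least $K\le N$ such that
$$
|\widehat\theta_K-\widehat\theta_{K'}|\le2y_{K'}N^{-1/2}\qquad\text{for all }K\le K'\le N,
$$
and set $\widehat\theta=\widehat\theta_{\widehat K}$.

Let $F\in\mathcal F_K$ and $K\le N$. With probability at least $1-2^{1-K}$, we have $|\widehat\theta_{K'}-\theta|\le y_{K'}N^{-1/2}$ for all $K\le K'\le N$. On this event $\widehat K\le K$, and so $|\widehat\theta-\theta|\le3y_KN^{-1/2}$. For $N<K$, the last inequality holds trivially. The classes are nested, so $K$ may be taken arbitrarily large. This proves uniform tightness on each class. ∎

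**Proof of Proposition 5.** Fix $R$, and measure distance by $|\theta-h|+|c-c'|$. The parameter set is bounded, so there is $y$ such that, for every $N$ and every parameter, the estimation error exceeds $yN^{-1/2}$ with probability at most $\frac14$.

Take two parameters at distance $\Delta>0$, with spectra $f$ and $f'$, and let $N=\lfloor4y^2/\Delta^2\rfloor+1\le C/\Delta^2$. The two laws of the sample are then at total variation distance at least $\frac12$.

Their covariance matrices have eigenvalues bounded below and satisfy $\|\Sigma-\Sigma'\|_{\mathrm{op}}\le\|f-f'\|_\infty$. The symmetrized Kullback–Leibler divergence is therefore
$$
\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le CN\|f-f'\|_\infty^2 .
$$
Pinsker's inequality gives $\|f-f'\|_\infty\ge\Delta/C$. ∎

**Proof of Theorem 2.** Put $\gamma=2\nu-H-\frac12$, so that $\gamma>p+\frac52$.

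*Step 1: Assumption 1(i).* We use a standard bound. Let $A$ be $2\pi$-periodic and smooth away from $2\pi\mathbb Z$. Suppose that, for some $\alpha>0$, $|A^{(i)}(\omega)|\le C_i|\omega|^{\alpha-i}$ for $0<|\omega|\le\pi$ and all $i\ge0$. Then the Fourier coefficients of $A$ are $O(|j|^{-1-\alpha})$. To see this, split the integral with a smooth cutoff at $|\omega|\asymp1/|j|$, and integrate the outer part by parts more than $\alpha+1$ times.

We say that such a function has order $\alpha$. In both models, $A_1$ and its first derivatives in $\theta$ have order $p+2$, uniformly on a neighborhood of $\Theta$. By compactness, Assumption 1(i) holds with $\beta=p+3$.

*Step 2: Assumption 1(ii).* The contamination filters are finite and satisfy the condition trivially.

In Model F, take $\phi_h=1$. The difference $A_1-\xi^{\gamma/2}$ has order $\gamma+1$. The Fourier coefficients of $\xi^{\gamma/2}$ are
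$$
\frac{(-1)^j\,\Gamma(\gamma+1)}{\Gamma(\gamma/2+j+1)\,\Gamma(\gamma/2-j+1)}=-\frac{\Gamma(\gamma+1)\sin(\pi\gamma/2)}\pi\,|j|^{-1-\gamma}\{1+O(1/|j|)\}.
$$
Here $|\sin(\pi\gamma/2)|\ge2^{-1/2}$, so $|g_j|\ge|j|^{-1-\gamma}/C$ for large $|j|$. The function $\xi A_1$ has order $\gamma+2$, so $|(Dg)_j|\le C|j|^{-3-\gamma}$. The condition follows.

In Model A, take $\phi_h$ to be the autoregressive polynomial of $h$. Then $g$ has transfer function $(-z)^{-\nu}(1-z)^\gamma\chi(z)$, and $g_j=0$ for $j<-\nu$. The binomial series gives, uniformly as $j\to\infty$,
$$
g_j=(-1)^\nu\chi(1)\,\Gamma(-\gamma)^{-1}j^{-1-\gamma}\{1+O(1/j)\}.
$$
The sequence $Dg$ has the same form with $(\nu+1,\gamma+2)$ in place of $(\nu,\gamma)$. Since $\Gamma(-\gamma-2)^{-1}=(\gamma+1)(\gamma+2)\Gamma(-\gamma)^{-1}$, the condition holds uniformly. This includes $H=\frac12$, where both tails vanish.

*Step 3: Assumption 2.* The map $(\theta,c)\mapsto\sum_mc_mf_m(\cdot\,;\theta)\in C[0,\pi]$ is continuously differentiable near $\Theta\times[1/R,R]^M$. It suffices to show that on this compact set it is injective and has an injective differential. Indeed, if the lower Lipschitz bound failed, a convergent subsequence of violating pairs would contradict one of these two properties.

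After division by $\xi^{2\nu}$, the outlier spectrum is $1$ and the jump spectrum is $1/\xi$. A difference of two spectra, or a differential, is thus a signal part plus $\alpha_2+\alpha_3/\xi$, with $\alpha_3=0$ under (I). Suppose that it vanishes identically.

In Model F, as $\omega\downarrow0$, the signal spectrum is $\omega^{-2H-1}+O(1)$ and its derivative in $H$ is $-2\omega^{-2H-1}\log\omega+O(1)$. Also $1/\xi=\omega^{-2}+O(1)$. We have $c_1>0$, and either $\alpha_3=0$ or $H\ne\frac12$. Comparing the unbounded terms shows that $\alpha_3$ and the differences, or differentials, of $H$ and $c_1$ all vanish. Then $\alpha_2=0$.

In Model A, the signal spectrum is $\xi^{-H-1/2}\mathcal R(\xi)$. Here $\mathcal R=|\chi/\phi|^2$ is rational in $\xi$, with numerator of degree $p_\chi$ and denominator of degree $p_\phi$. The identity extends analytically to all $\xi>0$ apart from poles.

Under (I), the signal part tends to zero as $\xi\to\infty$, so $\alpha_2=0$. Under (II), the exponents $H+\frac12$ are not integers. The functions $\xi^a(\log\xi)^i$, with exponents $a$ distinct modulo one, are linearly independent over the rational functions, so $\alpha_2=\alpha_3=0$. In both cases the signal part vanishes. Its behavior at $\xi=0$ then shows that the difference, or differential, of $H$ is zero.

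The Fourier coefficients of $\log(c_1\mathcal R)=\log c_1+2\operatorname{Re}\log(\chi/\phi)$ determine $c_1$ and $\chi/\phi$. By coprimality they determine $\chi$ and $\phi$. For the differential, they give $\dot c_1=0$ and $\dot\chi\phi=\dot\phi\chi$, so that $\phi$ divides $\dot\phi$. Since $\deg\dot\phi\le\deg\phi$ and $\dot\phi(0)=0$, we obtain $\dot\phi=\dot\chi=0$.

*Step 4: conclusions.* The data provide $N-2\nu$ consecutive values of $Z$. Part (a) follows from Lemma 1 and Theorem 1(a), after increasing $K$ to at least $-\log(1-2\varepsilon)$. Part (b) follows from Lemma 1 and Theorem 1(c). Part (c) is Proposition 6 with $\check\theta$ the maximum likelihood estimator; that proof does not require $\check\theta$ to be a function of $Z$ alone. ∎

## References

Abry, P. and Veitch, D. (1998). Wavelet analysis of long-range-dependent traffic. *IEEE Trans. Inform. Theory* 44, 2–15.

Achard, S. and Coeurjolly, J.-F. (2010). Discrete variations of the fractional Brownian motion in the presence of outliers and an additive noise. *Stat. Surv.* 4, 117–147.

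Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12, 864–879.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Coeurjolly, J.-F. (2008). Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. *Ann. Statist.* 36, 1404–1434.

Cohen, S., Gamboa, F., Lacaux, C. and Loubes, J.-M. (2013). LAN property for some fractional type Brownian motion. *ALEA* 10, 91–106.

Denby, L. and Martin, R. D. (1979). Robust estimation of the first-order autoregressive parameter. *J. Amer. Statist. Assoc.* 74, 140–146.

Eidinger, E. and Yeredor, A. (2005). Blind MIMO identification using the second characteristic function. *IEEE Trans. Signal Process.* 53, 4067–4079.

Fox, A. J. (1972). Outliers in time series. *J. Roy. Statist. Soc. B* 34, 350–363.

Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* 35, 1947–1974.

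Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *Proc. 46th ACM Symp. Theory of Computing*, 584–593.

Guerrier, S., Molinari, R., Victoria-Feser, M.-P. and Xu, H. (2022). Robust two-step wavelet-based inference for time series models. *J. Amer. Statist. Assoc.* 117, 1996–2013.

Hurvich, C. M., Moulines, E. and Soulier, P. (2005). Estimating long memory in volatility. *Econometrica* 73, 1283–1328.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley.

Kokoszka, P. S. and Taqqu, M. S. (1996). Parameter estimation for infinite variance fractional ARIMA. *Ann. Statist.* 24, 1880–1913.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Kouamo, O., Lévy-Leduc, C. and Moulines, E. (2013). Central limit theorem for the robust log-regression wavelet estimation of the memory parameter in the Gaussian semi-parametric context. *Bernoulli* 19, 172–204.

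Lakmini, V. and Vidakovic, B. (2026). LEAF: Calibrated and robust wavelet estimation of the Hurst exponent. arXiv:2611.28538.

Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. *Ann. Statist.* 14, 781–818.

Mikosch, T., Gadrich, T., Klüppelberg, C. and Adler, R. J. (1995). Parameter estimation for ARMA models with infinite variance innovations. *Ann. Statist.* 23, 305–326.

Muler, N., Peña, D. and Yohai, V. J. (2009). Robust estimation for ARMA models. *Ann. Statist.* 37, 816–840.

Szymanski, G. (2022). Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 2982–2993.

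Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Process.* 80, 897–902.
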